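\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lp}[2]{\lVert #1\rVert_{L^{#2}}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\so}{\mathsf{o}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp Deviation Bounds for Reward-Balancing Methods}
\author{Claude}
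\date{Autonomous unpublished manuscript}

\begin{abstract}
A reward-balancing method that uses sampled transition models drifts away from its exact-model trajectory. Baroncini, Gharesifard and Notarstefano bounded this deviation above a threshold that does not vanish with the sampling error. For the same class of feedback laws, we replace the threshold by a geometrically decaying transient, and we show that some laws cannot avoid it. For a damped output feedback we remove it altogether and obtain a Gaussian tail bound, uniform in time. No law has a better exponent in the limit of small noise and slow normalization. We then determine, up to absolute constants, the smallest deviation compatible with a given normalization rate. This is done for every rate when the noise level is at most $1-\gamma$, with $\gamma$ the discount factor, and for all sufficiently slow rates otherwise. In the second regime the optimal order is different, and a logarithmic feedback attains it.
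\end{abstract}
\maketitle

\section{Introduction}
\noindent Potential-based transformations change the reward of a Markov decision process (MDP) and leave its optimal policies unchanged~\cite{ng}. The reward-balancing methods of Mustafin et al.~\cite{mpop} iterate such transformations until the best reward at every state is zero. The MDP is then called \emph{normal}, and its greedy policies are optimal. Baroncini, Gharesifard and Notarstefano~\cite{bgn} treat this process as a control system. They identify a class $\HH_\alpha$ of feedback laws that normalize at a geometric rate $\alpha$, even if each step uses a different random model.

Their final theorem compares the resulting rewards $\hat R_t$ with the rewards $R_t$ produced by the true model. Let $\mu$ bound the model error, let $\rho$ be the initial size of the output to be regulated, and set
\[
H\coloneqq\frac1{1-\gamma},\qquad T\coloneqq\frac1{1-\alpha},\qquad D\coloneqq\sup_{t\ge0}\norm{\hat R_t-R_t}_\infty .
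\]
Then \cite[Theorem 40]{bgn} states that, for $\varepsilon\ge\varepsilon_{\min}\coloneqq2(1+\gamma)\rho HT$,
\begin{equation}\label{eq:old}
\prob(D\ge\varepsilon)\le2\exp\Bigl(-c\,\frac{(\varepsilon-\varepsilon_{\min})^2}{\rho^2}\Bigr),
\qquad c\coloneqq\frac{(1-\alpha^2)(1-\gamma)^2}{2\mu^2\gamma^2}.
\end{equation}
To our knowledge this is the best available bound on $D$ for this class. Its threshold does not depend on $\mu$, so it cannot certify that accurate models give a small deviation. In fact $D<2\rho T<\varepsilon_{\min}$ for every realization (Lemma~\ref{lem:path}). The whole distribution of $D$ thus lies below the range covered by~\eqref{eq:old}.

Two neighboring lines of work do not settle the matter. Time-uniform bounds for stochastic approximation~\cite{cmz,chandak} rely on contraction toward a unique fixed point. Here every normal reward is an equilibrium, and early errors are never forgotten. With a generative model, which corresponds to $\mu=2$, the optimal sample complexity is known~\cite{amk,zc}, and model-free methods now attain it up to logarithms at every accuracy~\cite{jksw,clz}. Those results concern the final output of other algorithms, whereas our subject is the whole trajectory of a law in $\HH_\alpha$, at every noise level. The guarantee in~\cite{mpop} concerns the final policy of one particular law.

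\subsubsection*{Statement of Contributions.}
Let $m$ be the number of actions. We make three contributions.

First, for every law in $\HH_\alpha$, we replace $\varepsilon_{\min}$ by the transient $(1+\gamma)\rho H\alpha^t$, with the same constant $c$ and prefactor $2m$. We also give a second exponent that does not degrade as $\alpha\to1$ (Theorem~\ref{th:all}). A transient of order $\rho H$ is unavoidable for the class as a whole (Proposition~\ref{prop:transient}).

Second, for every $\alpha\in[\gamma,1)$, we exhibit a law in $\HH_\alpha$ with no threshold (Theorem~\ref{th:damped}). For all $\varepsilon>0$,
\begin{equation}\label{eq:new}
\prob(D>\varepsilon)\le2m\exp\Bigl(-c_*\frac{\varepsilon^2}{\rho^2}\Bigr),
\qquad c_*\coloneqq\frac{T^2}{H^2}\,c=\frac{(1+\alpha)(1-\gamma)^4}{2(1-\alpha)\mu^2\gamma^2}.
\end{equation}
Unlike~\eqref{eq:old}, this bound improves when normalization is slower. The constant $c_*$ is asymptotically optimal among all laws as $\alpha\to1$ and $\mu H\to0$ (Theorem~\ref{th:const}).

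Third, for $\gamma\ge1/2$, $p\ge2$ and $q\coloneqq p+\log m$, we show that every law has worst-case deviation $\Lp Dp\ge\rho\Phi/600$, where
\begin{equation}\label{eq:Phi}
\Phi\coloneqq\min\Bigl\{H,\ \mu H^2,\ \mu H^2\sqrt{q/T},\ \sqrt{\mu H^3q/T}\Bigr\}.
\end{equation}
This holds even for laws with memory (Theorem~\ref{th:lower}). Explicit static laws attain $\rho\Phi$ up to an absolute constant: for all $\alpha$ if $\mu H\le1$, and for $T$ above an explicit level if $\mu H>1$ (Corollary~\ref{cor:minimax}). The case of large noise together with fast normalization remains open.

\subsubsection*{Organization.}
Section~\ref{sec:prelim} fixes notation and quotes three martingale inequalities. Section~\ref{sec:frame} describes the dynamics and the problem. Section~\ref{sec:all} treats arbitrary laws, Section~\ref{sec:design} constructs the optimal ones, and Section~\ref{sec:lower} proves the lower bounds.

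\section{Mathematical Notation and Preliminaries}\label{sec:prelim}
\noindent We write $\norm\cdot$ for the supremum norm and its induced matrix norm. Superscripts denote entries of vectors and rows of matrices. Inequalities and scalar functions act on vectors entrywise, $\one$ is the all-ones vector, and $\spn(d)\coloneqq\max_id^i-\min_id^i$. For a sequence $(f_t)$ we set $f^*\coloneqq\sup_t\norm{f_t}$. Logarithms are natural.

Let $(f_t)$ be a real martingale for a filtration $(\FF_t)$, with $f_0=0$ and increments $\delta_t=f_{t+1}-f_t$. Put $\langle f\rangle_t\coloneqq\sum_{s<t}\E[\delta_s^2\mid\FF_s]$. We use three published inequalities. If $|\delta_t|\le b_t$ for constants $b_t$, then \cite[Theorem 3.5]{pinelis}
\begin{equation}\label{eq:azuma}
\prob(f^*\ge x)\le2\exp\bigl(-x^2/(2\textstyle\sum_tb_t^2)\bigr).
\end{equation}
If $|\delta_t|\le b$ for all $t$, then \cite{freedman}
\begin{equation}\label{eq:freedman}
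\prob\bigl(\exists t:|f_t|\ge x,\ \langle f\rangle_t\le v\bigr)\le2\exp\bigl(-x^2/(2v+2bx/3)\bigr).
\end{equation}
Finally, there is an absolute constant $A\ge1$ such that, for all $q\ge2$ \cite[Theorem 4.1]{pinelis},
\begin{equation}\label{eq:rosenthal}
\Lp{f^*}q\le A\bigl(\sqrt q\,\Lp{\langle f\rangle_\infty^{1/2}}q+q\,\Lp{\delta^*}q\bigr).
\end{equation}

\section{Reward-Balancing Framework}\label{sec:frame}
\noindent We adopt the setting of~\cite{bgn}. There are $n$ states and $m$ actions, and $\U_i$ is the nonempty set of actions of state $i$. The true model is a row-stochastic matrix $F\in\R^{m\times n}$, and $\gamma\in(0,1)$. Let $S^j_i=1$ if $j\in\U_i$ and $S^j_i=0$ otherwise, and put $B\coloneqq\gamma F-S$. Then $\norm B\le1+\gamma$ and $B\one=-\one/H$. The output map is $\hmax^i(R)\coloneqq\max_{j\in\U_i}R^j$. The initial reward satisfies $R_0\le0$ and $\rho\coloneqq\norm{\hmax(R_0)}>0$.

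The sampled models $\hat F_t$ are row-stochastic and $\FF_{t+1}$-measurable, with
\begin{equation}\label{eq:sampling}
\E[\hat F_t\mid\FF_t]=F,\qquad\norm{\hat F_t-F}\le\mu,
\end{equation}
where $\mu\in(0,2]$. We speak of \emph{i.i.d.\ sampling} if, moreover, the $\hat F_t$ are identically distributed and each is independent of $\FF_t$. This is the case considered in~\cite{bgn}. With $\hat B_t\coloneqq\gamma\hat F_t-S$, a Borel feedback law $h:\R^m\to\R^n$ generates
\[
R_{t+1}=R_t+Bh(R_t),\qquad\hat R_{t+1}=\hat R_t+\hat B_th(\hat R_t),\qquad\hat R_0=R_0 .
\]

It is convenient to reverse all signs. We call $C\coloneqq-R$ the cost, and we write $d\coloneqq-h(R)$ for the input and $z(C)\coloneqq-\hmax(R)$ for the output. Thus $z^i(C)=\min_{j\in\U_i}C^j$ and $\hat C_{t+1}=\hat C_t+\hat B_t\hat d_t$. Hats always refer to the sampled trajectory. Throughout, $\alpha\in[\gamma,1)$ and
\[
\kappa\coloneqq H/T\in(0,1].
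\]

\begin{definition}[\textbf{Robust laws}]
A law belongs to $\HH_\alpha$ if, for all $C\ge0$ and all states $i,k$, with $z=z(C)$,
\begin{equation}\label{eq:robust}
0\le d^i\le z^i+\gamma d^k,\qquad z^i-d^i+\gamma\norm d\le\alpha\norm z .
\end{equation}
More generally, an input sequence is \emph{$\alpha$-robust} if each $\hat d_t$ is $\FF_t$-measurable and satisfies~\eqref{eq:robust} with $z=\hat z_t\coloneqq z(\hat C_t)$.
\end{definition}

\noindent These are the two conditions of \cite[Theorem 34]{bgn}. As in~\cite{mpop,bgn}, we collect the sampling errors in a martingale. Set
\[
\hat U_t\coloneqq\sum_{s<t}\hat d_s,\qquad U_t\coloneqq\sum_{s<t}d_s,\qquad M_t\coloneqq\gamma\sum_{s<t}(\hat F_s-F)\hat d_s .
\]
Then $\hat C_t=C_0+M_t+B\hat U_t$ and $C_t=C_0+BU_t$, so
\begin{equation}\label{eq:dev}
\norm{\hat R_t-R_t}\le\norm{M_t}+(1+\gamma)\norm{\hat U_t-U_t}.
\end{equation}
We will often use the identity $1+(1+\gamma)H=2H$.

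Let $J(C)\coloneqq\min_\pi(I-\gamma F_\pi)^{-1}C_\pi$ be the optimal discounted cost, where the subscript selects the rows used by a deterministic policy $\pi$. Each matrix $(I-\gamma F_\pi)^{-1}$ is nonnegative with row sums $H$, and $B_\pi=-(I-\gamma F_\pi)$. Hence
\begin{equation}\label{eq:J}
\begin{gathered}
J(C+BU)=J(C)-U,\qquad\norm{J(C)-J(C')}\le H\norm{C-C'},\\
C\ge0\ \Longrightarrow\ 0\le J(C)\le H\norm{z(C)}\one .
\end{gathered}
\end{equation}
The normal form of $R_0$ is $\bar R\coloneqq-(C_0+BJ(C_0))$. The first two assertions of the next lemma are those of \cite[Theorem 34]{bgn}.

\begin{lemma}[\textbf{Pathwise bounds}]\label{lem:path}
Every $\alpha$-robust sequence satisfies
\[
\hat C_t\ge0,\quad\norm{\hat z_t}\le\rho\alpha^t,\quad\spn(\hat d_t)\le\rho\alpha^t,\quad\hat d_t\le H\hat z_t,\quad\norm{\hat U_{t+1}}\le H(\rho+\norm{M_t}).
\]
In particular, $\hat R_t$ converges to a normal reward $\hat R_\infty$. For $h\in\HH_\alpha$, we also have $R_t\to\bar R$ and $D\le(1+\alpha)\rho T$.
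\end{lemma}
\begin{proof}
By~\eqref{eq:robust}, every stochastic row $f$ satisfies
\begin{equation}\label{eq:incr}
-z^i\le\gamma fd-d^i\le\alpha\norm z-z^i .
\end{equation}
So nonnegativity is preserved and $\norm{\hat z_{t+1}}\le\alpha\norm{\hat z_t}$. Taking in~\eqref{eq:robust} a state $k$ that minimizes $d^k$ gives $\spn(d)\le\norm z$. Taking $k=i$ gives $d\le Hz$, so the inputs are summable. Applying~\eqref{eq:incr} to the rows of $F$ gives
\[
C_0+M_t+B\hat U_{t+1}=\hat C_t+B\hat d_t\ge0 .
\]
By~\eqref{eq:J}, $\hat U_{t+1}\le J(C_0+M_t)\le H(\rho+\norm{M_t})\one$.

All of this applies to the exact trajectory, where $J(C_0)-U_t=J(C_t)\to0$. Finally, by~\eqref{eq:incr}, all entries of $\hat C_t-C_0$ and $C_t-C_0$ lie in $[-\rho T,\alpha\rho T]$.
\end{proof}

\noindent Write $\Var_j(d)\coloneqq F^j(d^2)-(F^jd)^2$, where $d^2$ is the entrywise square.

\begin{lemma}[\textbf{One-step noise}]\label{lem:noise}
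Let $\xi\coloneqq\hat F_t^j-F^j$ and let $d$ be bounded and $\FF_t$-measurable. Then:
\begin{enumerate}[(a)]
\item $|\xi d|\le\frac\mu2\spn(d)$.
\item $\E[(\xi d)^2\mid\FF_t]\le2\mu\Var_j(d)$.
\item Under i.i.d.\ sampling, $\E[(\xi d)^2\mid\FF_t]\le\frac{\mu^2}4\sum_{k,l}\nu_j(k,l)(d^k-d^l)^2$ for a probability distribution $\nu_j$ that depends on neither $t$ nor $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The positive and negative parts of $\xi$ have the same mass $w\le\mu/2$. Let $\nu_\xi$ be the product of their normalizations, and a fixed distribution if $\xi=0$. Then
\[
\xi d=w\sum_{k,l}\nu_\xi(k,l)(d^k-d^l).
\]
This gives (a), and Jensen's inequality gives (c) with $\nu_j=\E\nu_\xi$. Since $\xi\one=0$, the Cauchy--Schwarz inequality gives $(\xi d)^2\le\mu\sum_k|\xi_k|(d^k-F^jd)^2$. Part (b) follows from $\E[|\xi_k|\mid\FF_t]\le2F^j_k$.
\end{proof}

\subsection{Problem Statement}
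Besides $D$, we consider the terminal deviation $D_\infty\coloneqq\norm{\hat R_\infty-\bar R}$. It is defined for every $\alpha$-robust sequence, and $D_\infty\le D$ for feedback laws. We address three tasks:
\begin{enumerate}[(a)]
\item bound the deviation of an arbitrary law in $\HH_\alpha$ (Section~\ref{sec:all});
\item design laws in $\HH_\alpha$, independent of $F$, with small $D$ (Section~\ref{sec:design});
\item bound $D_\infty$ from below for all $\alpha$-robust sequences (Section~\ref{sec:lower}).
\end{enumerate}

\section{Deviation of Arbitrary Robust Laws}\label{sec:all}
\noindent The threshold in~\eqref{eq:old} comes from bounding the inputs of the two trajectories separately. We compare their sums instead, using the fact that each sum approximates an optimal cost.

\begin{theorem}[\textbf{Deviation bound with a vanishing threshold}]\label{th:all}
Let $h\in\HH_\alpha$ and $\varepsilon>0$. With probability at least $1-2m\exp(-c\varepsilon^2/\rho^2)$,
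\begin{equation}\label{eq:all}
\norm{\hat R_t-R_t}\le\varepsilon+(1+\gamma)\rho H\alpha^t\qquad\text{for all }t\ge0 .
\end{equation}
Under i.i.d.\ sampling, the probability that~\eqref{eq:all} fails is also at most
\begin{equation}\label{eq:alphafree}
2m\exp\Bigl(-\frac{\varepsilon^2}{4\mu^2\rho^2H^3+(2\mu^2H^2+\mu H)\rho\varepsilon}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:J},
\[
\hat U_t-U_t=\bigl[J(C_0+M_t)-J(C_0)\bigr]+\bigl[J(C_t)-J(\hat C_t)\bigr].
\]
The first bracket has norm at most $H\norm{M_t}$. Both vectors in the second have entries in $[0,\rho H\alpha^t]$. So~\eqref{eq:dev} gives
\[
\norm{\hat R_t-R_t}\le2H\norm{M_t}+(1+\gamma)\rho H\alpha^t,
\]
and it suffices to bound $\prob(M^*>x)$ for $x=\varepsilon/(2H)$. By Lemmas~\ref{lem:path} and~\ref{lem:noise}(a), the increment of $M^j$ at time $t$ is at most $\gamma\mu\rho\alpha^t/2$ in absolute value. Inequality~\eqref{eq:azuma} and a union bound give
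\[
\prob(M^*>x)\le2m\exp\Bigl(-\frac{2(1-\alpha^2)x^2}{\gamma^2\mu^2\rho^2}\Bigr)=2m\exp(-c\varepsilon^2/\rho^2).
\]

Now assume i.i.d.\ sampling. Since $(\hat d_s^k-\hat d_s^l)^2\le\rho(\hat d_s^k+\hat d_s^l)$, Lemmas~\ref{lem:noise}(c) and~\ref{lem:path} give
\[
\langle M^j\rangle_{t+1}\le\tfrac12\mu^2\rho\norm{\hat U_{t+1}}\le\tfrac12\mu^2\rho H(\rho+\norm{M_t}).
\]
At the first time when $\norm M$ exceeds $x$, every $\langle M^j\rangle$ is therefore at most $v=\frac12\mu^2\rho H(\rho+x)$. Inequality~\eqref{eq:freedman} with $b=\mu\rho/2$ and a union bound give~\eqref{eq:alphafree}.
\end{proof}

\noindent The second term in~\eqref{eq:all} cannot be dropped, however small $\mu$ is.

\begin{proposition}[\textbf{Necessity of the transient}]\label{prop:transient}
Let $\gamma\ge1/2$, $\alpha\ge(1+\gamma)/2$ and $\mu\in(0,1]$. There are an MDP with four actions, an i.i.d.\ sampling scheme and a law in $\HH_\alpha$ such that $D\ge\rho H/40$ almost surely.
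\end{proposition}
\begin{proof}
State $\sa$ has only a self-loop, of cost $\rho$. State $\so$ has a self-loop and two further actions $j,j'$, all of cost zero. Both $j$ and $j'$ lead to each state with probability $1/2$. Only row $j$ is perturbed, by $(\xi_t,-\xi_t)$ with $\xi_t$ uniform on $[-\mu/2,\mu/2]$. The law is $d=z$ if $C^j=C^{j'}$, and $d=z/2$ otherwise. Both choices satisfy~\eqref{eq:robust}.

The input at $\so$ is always zero. On the exact trajectory $C_t^j=C_t^{j'}$ for all $t$, so $z_t^\sa=\rho\gamma^t$. On the sampled one, $\hat C_t^j-\hat C_t^{j'}=\gamma\sum_{s<t}\xi_s\hat d_s^\sa$ is almost surely nonzero for all $t\ge1$, because $\hat d_{t-1}^\sa>0$. Hence $\hat z_{s+1}^\sa=\rho\gamma(\frac{1+\gamma}2)^s\ge\rho\gamma^{1+s/2}$. On either trajectory the cost of $j'$ equals $\gamma H(\rho-z^\sa)/2$. Thus
\[
D\ge\tfrac12\gamma^2\rho H(y-y^2),\qquad y=\gamma^{s/2},
\]
for every integer $s\ge0$. Some $s$ gives $y\in[2^{-3/2},1/2]$, and then $y-y^2>1/5$.
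\end{proof}

\section{Threshold-Free Normalizing Laws}\label{sec:design}
\noindent The law in Proposition~\ref{prop:transient} reacts discontinuously to noise. We now study laws whose closed loop preserves order. Subsection~\ref{sub:damped} proves~\eqref{eq:new}, and Subsection~\ref{sub:log} improves on it for large noise.

\subsection{Damped Output Feedback}\label{sub:damped}
\begin{definition}[\textbf{Gain profiles}]
A gain profile is a nondecreasing $1$-Lipschitz function $\varphi:\R\to\R$ such that $\varphi=0$ on $(-\infty,0]$, the ratio $\varphi(y)/y$ is nonincreasing on $(0,\infty)$, and $\varphi(y)=\kappa y$ for $y\ge\rho$. The associated law is $d=\varphi(z)$. The profile with $\varphi(y)=\kappa y$ for all $y\ge0$ gives the \emph{damped feedback} $h=\kappa\hmax$.
\end{definition}

\noindent For $\alpha=\gamma$, the damped feedback is the full-output feedback of~\cite{mpop,bgn}. The next lemma encloses the sampled trajectory between two rescaled copies of the exact one. Order-based enclosures of a different form are used for $Q$-learning in~\cite{wainwright}.

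\begin{lemma}[\textbf{Comparison principle}]\label{lem:comp}
The law of any gain profile belongs to $\HH_\alpha$. Moreover, for every realization:
\begin{enumerate}[(a)]
\item $\norm{\hat d_t}\le\kappa\rho$ and $\sum_{s\ge t}\norm{\hat d_s}\le\rho H\alpha^t$, and the same holds for $d_t$.
\item If $\lambda\ge0$ and $Y\in\R^n$, $Y\ge0$, satisfy $|M_t|\le\lambda C_0-BY$ for all $t$, then $\norm{\hat U_t-U_t}\le\lambda\rho H+\norm Y$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\ge0$ we have $\kappa y\le\varphi(y)\le y$, which gives the first condition in~\eqref{eq:robust}. Since $y-\varphi(y)$ is nondecreasing and $\norm d=\varphi(\norm z)$,
\[
z^i-d^i+\gamma\norm d\le\norm z-(1-\gamma)\norm d\le\alpha\norm z .
\]
This is the second condition. It also shows that $\norm{\hat d_t}\le H(\norm{\hat z_t}-\norm{\hat z_{t+1}})$, and (a) follows.

For (b), define $G(U;C)\coloneqq U+\varphi(z(C+BU))$. Its $i$-th entry is $U^i+\varphi(y-U^i)$ with $y=\min_{j\in\U_i}(C^j+\gamma F^jU)$. This expression is nondecreasing in $y$ and in $U^i$, so $G$ preserves order in both arguments. We have
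\[
U_{t+1}=G(U_t;C_0),\qquad\hat U_{t+1}=G(\hat U_t;C_0+M_t).
\]
Suppose that $\hat U_t\le(1+\lambda)U_t+Y$, as is true for $t=0$. Then
\begin{align*}
\hat U_{t+1}&\le G\bigl((1+\lambda)U_t+Y;\,(1+\lambda)C_0-BY\bigr)\\
&=(1+\lambda)U_t+Y+\varphi((1+\lambda)z_t)\le(1+\lambda)U_{t+1}+Y,
\end{align*}
because $\varphi(y)/y$ is nonincreasing. If $\lambda\le1$, the same induction with $\varphi((1-\lambda)z_t)\ge(1-\lambda)\varphi(z_t)$ gives $\hat U_t\ge(1-\lambda)U_t-Y$. If $\lambda>1$, this lower bound follows from $\hat U_t\ge0$. Finally, $\norm{U_t}\le\rho H$ by (a).
\end{proof}

\begin{theorem}[\textbf{Threshold-free deviation bound}]\label{th:damped}
The damped feedback satisfies~\eqref{eq:new} for all $\varepsilon>0$. The law of any gain profile satisfies~\eqref{eq:new} with $c_*/(1+\alpha)$ in place of $c_*$, and it satisfies $D\le\rho\min\{2H,\mu H^2\}$ for every realization.
\end{theorem}
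\begin{proof}
Apply Lemma~\ref{lem:comp}(b) with $\lambda=0$ and $Y=HM^*\one$. With~\eqref{eq:dev}, this gives $D\le2HM^*$. For the damped feedback, the increments of $M^j$ are bounded by $\gamma\mu\kappa\rho\alpha^t/2$. The computation in Theorem~\ref{th:all} then yields~\eqref{eq:new}, since $c_*=c/\kappa^2$.

For a general profile, let $y_0=\rho$ and $y_{t+1}=y_t-(1-\gamma)\varphi(y_t)$. This recursion preserves order, so the proof of Lemma~\ref{lem:comp} gives $\norm{\hat z_t}\le y_t$. The increments of $M^j$ are thus bounded by the constants $\gamma\mu\varphi(y_t)/2$. We have $\sum_t\varphi(y_t)\le\rho H$, and so
\[
\sum_t\varphi(y_t)^2\le\kappa\rho^2H=(1+\alpha)\frac{\kappa^2\rho^2}{1-\alpha^2}.
\]
The tail bound follows from~\eqref{eq:azuma}. Summing the increments gives $M^*\le\mu\rho H/2$, hence $D\le\mu\rho H^2$. Finally, $\norm{\hat B_t\hat d_t}\le\norm{\hat d_t}$ because $\hat d_t\ge0$. Each trajectory therefore stays within $\rho H$ of $R_0$, and $D\le2\rho H$.
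\end{proof}

\subsection{Logarithmic Output Feedback}\label{sub:log}
The estimate $D\le2HM^*$ allows every transition along a path to carry the largest possible noise. When $\mu H$ is large this is wasteful, for the reason behind the total-variance bound of~\cite{amk}. The difficulty is that $M^j$ accumulates noise at all times, including those at which $j$ is not greedy. We control it by making the exact inputs almost nonincreasing in time.

Fix $K\ge2$ with $\kappa K\le1$. The \emph{logarithmic feedback} is given by the profile
\[
\varphi(y)=\eta\log(1+Ky/\rho)\quad(0\le y\le\rho),\qquad\eta\coloneqq\frac{\kappa\rho}{\log(1+K)}.
\]
On $[0,\rho]$ this function is concave, its slope is at most $\eta K/\rho\le\kappa K\le1$, and $\varphi(\rho)=\kappa\rho$. So it does define a gain profile. Put
\[
\Lambda\coloneqq1+\frac{\log H}{\log K},\qquad\Omega\coloneqq15\kappa\rho\Lambda .
\]
The next two lemmas concern the exact trajectory. The first is modeled on Oleinik's one-sided estimate for conservation laws~\cite{oleinik}.

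\begin{lemma}[\textbf{One-sided estimate}]\label{lem:oleinik}
Let $W_0\coloneqq\kappa\rho$ and $W_t\coloneqq\max_i(d_t^i-d_{t-1}^i)^+$ for $t\ge1$. Under the logarithmic feedback, $\sum_{t\ge0}W_t\le\Omega$.
\end{lemma}
\begin{proof}
For $t\ge1$ let $w_t\coloneqq d_t-d_{t-1}$ and $u_t\coloneqq W_t/\eta$. Since $z_t^i-z_{t-1}^i\le\norm{d_{t-1}}$, the bound on the slope gives
\begin{equation}\label{eq:ut}
u_t\le K\norm{d_{t-1}}/\rho\le\kappa K\le1 .
\end{equation}
Fix $t\ge1$ and a state $i$, and choose $j\in\U_i$ with $C_t^j=z_t^i$. As $z_{t\pm1}^i\le C_{t\pm1}^j$,
\[
z_{t+1}^i-2z_t^i+z_{t-1}^i\le(Bw_t)^j\le W_t-w_t^i .
\]
The inverse of $\varphi$ on $[0,\rho]$ is the convex function $\psi(x)=\frac\rho K(e^{x/\eta}-1)$. With $\beta\coloneqq\psi'(d_t^i)\ge1$, we have
\[
z_{t+1}^i-z_t^i=\beta\eta\bigl(e^{w_{t+1}^i/\eta}-1\bigr),\qquad z_t^i-z_{t-1}^i\le\beta w_t^i .
\]
Therefore $\beta\eta(e^{w_{t+1}^i/\eta}-1)\le(\beta-1)w_t^i+W_t\le\beta W_t$. Since $i$ is arbitrary and $u_t\le1$,
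\[
u_{t+1}\le\log(1+u_t)\le u_t-\frac{u_t^2}6\le\frac{u_t}{1+u_t/6}.
\]
By induction, $u_t\le\bigl(\frac1{\kappa K}+\frac{t-1}6\bigr)^{-1}$. Let $N\coloneqq\lceil T\log(KH)\rceil$. Comparison with an integral gives
\[
\sum_{t=1}^Nu_t\le1+6\log\Bigl(1+\frac{KH\log(KH)}6\Bigr)\le1+12\log(KH).
\]
By~\eqref{eq:ut} and Lemma~\ref{lem:comp}(a), $\sum_{t>N}u_t\le KH\alpha^N\le1$. Hence $\sum_{t\ge1}W_t\le\eta(2+12\log(KH))\le14\kappa\rho\Lambda$, and adding $W_0$ proves the claim.
\end{proof}

\noindent We now bound the accumulated variance in the form that Lemma~\ref{lem:comp}(b) requires. Potentials that dominate the sampling error of all actions at once also appear in~\cite{clz}, for a different algorithm.

\begin{lemma}[\textbf{Variance potential}]\label{lem:var}
Let $\Gamma^j\coloneqq\gamma^2\sum_t\Var_j(d_t)$. Under the logarithmic feedback, $\norm\Gamma\le\Omega\rho H$, and there is $\Psi\in\R^n$ such that
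\[
\Gamma\le2\Omega C_0+B\Psi,\qquad0\le\Psi\le3\Omega\rho H\one .
\]
\end{lemma}
\begin{proof}
Let $E\coloneqq\sum_td_t^2$. Lemma~\ref{lem:comp}(a) gives $\norm\Gamma\le\norm E\le\kappa\rho^2H\le\Omega\rho H$. For $j\in\U_i$ we have $\gamma F^jd_t=d_t^i+C_{t+1}^j-C_t^j$, so
\[
(\gamma F^jd_t)^2\ge(d_t^i)^2+2d_t^i(C_{t+1}^j-C_t^j).
\]
Sum over $t$ and use $\gamma^2\le\gamma$. Since $d_t\to0$ and $C_t$ is bounded and nonnegative, summation by parts yields
\[
\Gamma^j\le(BE)^j+2d_0^iC_0^j+2\sum_{t\ge1}(d_t^i-d_{t-1}^i)C_t^j\le(BE)^j+2\sum_{t\ge0}W_tC_t^j .
\]
Substitute $C_t=C_0+BU_t$ and set $\Psi\coloneqq E+2\sum_tW_tU_t$. The claim follows from Lemma~\ref{lem:oleinik} and $0\le U_t\le\rho H\one$.
\end{proof}

\begin{theorem}[\textbf{Deviation under large noise}]\label{th:log}
There are absolute constants $A_0,A_1$ with the following property. Let $\gamma\ge1/2$, $\mu H\ge1$, $K\ge2$, $p\ge2$ and $q=p+\log m$. If
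\begin{equation}\label{eq:slow}
T\ge A_0K^2\mu^2H^4q\log T,
\end{equation}
then the logarithmic feedback is well defined and satisfies
\[
\Lp Dp\le A_1\rho\sqrt{\Lambda\mu H^3q/T}.
\]
\end{theorem}
\begin{proof}
Take $A_0=128e^2A^2$. We have $T\ge H\ge2$ and $\Lambda\le H$. So~\eqref{eq:slow} implies $\kappa K\le1$, $T\ge\max\{e,q\}$ and $q\mu\kappa\Lambda\le1$. Put
\[
\theta\coloneqq\sqrt{q\mu\Omega/\rho}=\sqrt{15q\mu\kappa\Lambda}\le4 .
\]
Split $M=P+Q$ into the martingales
\[
P_t\coloneqq\gamma\sum_{s<t}(\hat F_s-F)d_s,\qquad Q_t\coloneqq\gamma\sum_{s<t}(\hat F_s-F)(\hat d_s-d_s).
\]

\emph{The term $P$.} By Lemma~\ref{lem:noise}, $\langle P^j\rangle_\infty\le2\mu\Gamma^j$, and the increments of $P^j$ are bounded by $\mu\kappa\rho/2\le\mu\Omega/30$. Moreover,
\[
\sqrt{2q\mu\Gamma^j}+\frac{q\mu\Omega}{30}=\theta\sqrt{\frac{2\rho\Gamma^j}\Omega}+\frac{\theta^2\rho}{30}\le\theta\Bigl(\frac{\Gamma^j}\Omega+\rho\Bigr)\eqqcolon b^j .
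\]
Let $X\coloneqq\max_j(P^j)^*/b^j$. By~\eqref{eq:rosenthal}, $\Lp Xq\le m^{1/q}A\le eA$. Set $Y_0\coloneqq\theta(3\rho H\one-\Psi/\Omega)$. Lemma~\ref{lem:var} gives
\[
\norm b\le2\theta\rho H,\qquad b\le2\theta C_0-BY_0,\qquad0\le Y_0\le3\theta\rho H\one .
\]
Since $|M_t|\le Xb+Q^*\one$, Lemma~\ref{lem:comp}(b) applies to each realization with $\lambda=2\theta X$ and $Y=XY_0+HQ^*\one$. By~\eqref{eq:dev},
\begin{equation}\label{eq:boot}
D\le12\theta\rho HX+2HQ^* .
\end{equation}

\emph{The term $Q$.} The map $z$ is $1$-Lipschitz, and both outputs have entries in $[0,\rho\alpha^t]$. Hence $\norm{\hat d_t-d_t}\le\kappa K\min\{D,\rho\alpha^t\}$. The increment of $Q^j$ at time $t$ is bounded by the $\FF_t$-measurable quantity $\mu\norm{\hat d_t-d_t}$, and thus by $\mu\kappa KD$. Let $N\coloneqq\lceil T\log T\rceil$, so that $q\le T\le N\le2T\log T$ and $\alpha^N\le1/T$. Splitting the sum at $N$ gives
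\[
\langle Q^j\rangle_\infty^{1/2}\le\mu\kappa K\bigl(\sqrt N\,D+\rho\alpha^N\sqrt T\bigr)\le\mu\kappa K\sqrt N\,(D+\rho/T).
\]
By~\eqref{eq:rosenthal}, $m^{1/q}\le e$ and~\eqref{eq:slow},
\[
2H\Lp{Q^*}q\le4eA\,\mu H\kappa K\sqrt{qN}\,\bigl(\Lp Dq+\rho/T\bigr)\le\tfrac12\bigl(\Lp Dq+\rho/T\bigr).
\]
Since $D$ is bounded, we may insert this in~\eqref{eq:boot} and rearrange, obtaining $\Lp Dq\le24eA\theta\rho H+\rho/T$. The theorem follows, because $p\le q$ and $\theta H=\sqrt{15\Lambda\mu H^3q/T}\ge1/T$.
\end{proof}

\section{Optimality of the Bounds}\label{sec:lower}
\noindent The results of this section hold for all $\alpha$-robust sequences. They therefore cover laws that use memory, auxiliary scenarios, or knowledge of the instance, provided that~\eqref{eq:robust} holds.

Both constructions contain a state $\sa$ whose only action is a self-loop of cost $\rho$, and a state $\so$ with a self-loop of cost zero. These two rows are sampled without error. Then $\hat z_t^\so=0$ and $\hat z_t^\sa=\rho-\hat U_t^\sa/H$, so Lemma~\ref{lem:path} gives
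\begin{equation}\label{eq:forced}
\hat d_t^\so=0,\qquad\rho H(1-\alpha^t)\le\hat U_t^\sa\le\rho H .
\end{equation}

\subsection{The Optimal Exponent}
\begin{theorem}[\textbf{Sharpness of $c_*$}]\label{th:const}
For every $A'\ge1$ and $\zeta>0$ there is $\alpha_0<1$ with the following property. For all $\gamma\in(0,1)$, $\alpha\ge\max\{\gamma,\alpha_0\}$ and $\mu\in(0,1]$, there is an MDP with five actions and i.i.d.\ sampling on which no $\alpha$-robust sequence satisfies
\begin{equation}\label{eq:toogood}
\prob(D_\infty>\varepsilon)\le A'\exp\bigl(-(1+\zeta)(1+\mu H)^2c_*\varepsilon^2/\rho^2\bigr)\qquad\text{for all }\varepsilon>0 .
\end{equation}
\end{theorem}
\begin{proof}
Add two states $x_\pm$ to $\sa$ and $\so$, and let $\xi_t$ be independent uniform signs. State $x_\pm$ has an action $j_\pm$ of cost zero. Its sampled row puts mass $1-\mu$ on $x_\pm$, mass $\frac\mu2(1\pm\xi_t)$ on $\sa$, and mass $\frac\mu2(1\mp\xi_t)$ on $\so$. State $x_-$ has a second action $j$, of cost $2\rho H$, whose sampled row equals that of $j_+$. Condition~\eqref{eq:sampling} holds with $F=\E\hat F_t$.

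Put $Z\coloneqq\sum_t\xi_t\hat d_t^\sa$ and $\omega\coloneqq1-\gamma+\gamma\mu$. By~\eqref{eq:forced}, $|Z|\le\rho H$ and
\[
\hat C_\infty^{j_\pm}=\tfrac{\gamma\mu}2(\rho H\pm Z)-\omega\hat U_\infty^{x_\pm},\qquad
\hat C_\infty^j=2\rho H+\hat C_\infty^{j_+}+\hat U_\infty^{x_+}-\hat U_\infty^{x_-}.
\]
From $\hat C_\infty^{j_-}\ge0$ we get $\hat U_\infty^{x_-}\le\rho H$, so $\hat C_\infty^j>0$. The limit is normal, hence $\hat C_\infty^{j_\pm}=0$ and $\hat C_\infty^j=2\rho H+\gamma\mu Z/\omega$. The same computation without noise gives $\bar R^j=-2\rho H$. Thus $D_\infty\ge\gamma\mu H|Z|/(1+\mu H)$.

Let $g_t\coloneqq\kappa\rho\alpha^t$, $v\coloneqq\sum_tg_t^2=\kappa^2\rho^2/(1-\alpha^2)$ and $X\coloneqq Z/\sqrt v$. The last inequality reads
\[
(1+\mu H)^2c_*D_\infty^2/\rho^2\ge X^2/2 .
\]
If~\eqref{eq:toogood} holds, then $\prob(|X|>x)\le A'e^{-(1+\zeta)x^2/2}$ for all $x>0$. Integrating this tail gives, for $\lambda>0$,
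\begin{equation}\label{eq:mgfup}
\E e^{\lambda X}\le1+A'\lambda\sqrt{2\pi}\exp\Bigl(\frac{\lambda^2}{2(1+\zeta)}\Bigr).
\end{equation}

For a lower bound, let $f(y)\coloneqq\log\cosh(\lambda y/\sqrt v)$. By~\eqref{eq:forced}, the partial sums of $\hat d_t^\sa-g_t$ are nonnegative. The sequence $f'(g_t)$ is nonnegative and nonincreasing. Convexity and summation by parts therefore give
\[
\sum_t\bigl(f(\hat d_t^\sa)-f(g_t)\bigr)\ge\sum_tf'(g_t)(\hat d_t^\sa-g_t)\ge0 .
\]
The process $\exp\sum_{s<t}\bigl(\lambda\xi_s\hat d_s^\sa/\sqrt v-f(\hat d_s^\sa)\bigr)$ is a bounded martingale with mean one. Using $\log\cosh y\ge y^2/2-y^4/12$ and $g_t^2\le(1-\alpha^2)v$, we conclude that
\[
\E e^{\lambda X}\ge\exp\sum_tf(g_t)\ge\exp\Bigl(\frac{\lambda^2}2-\frac{\lambda^4(1-\alpha^2)}{12}\Bigr).
\]
Choose $\lambda$, depending only on $A'$ and $\zeta$, so that the right side of~\eqref{eq:mgfup} is less than $e^{\lambda^2/2-1}$. For $\alpha\ge\alpha_0\coloneqq1-6/\lambda^4$ the two bounds contradict each other.
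\end{proof}

\subsection{The Minimax Deviation}
The next proof uses parallel states with rare exits, as in~\cite{amk}, and a change of measure of Chapman--Robbins type~\cite{cr}.

\begin{theorem}[\textbf{Lower bound for all robust inputs}]\label{th:lower}
Let $\gamma\ge1/2$, $\mu\in(0,2]$ and $m\ge4$. There is an MDP with at most $m$ actions and i.i.d.\ sampling on which, for all $\alpha\in[\gamma,1)$ and $p\ge2$, every $\alpha$-robust sequence satisfies
\[
\Lp{D_\infty}p\ge\rho\Phi/600,
\]
with $\Phi$ as in~\eqref{eq:Phi}.
\end{theorem}
\begin{proof}
Let $k\coloneqq\lfloor m/2\rfloor-1\ge m/5$ and $r\coloneqq\frac14\min\{\mu,1/H\}$. Add states $x_1,\dots,x_k$ to $\sa$ and $\so$. State $x_l$ has one action, indexed by $l$, of cost zero. It leads to $\sa$ with probability $r$ and otherwise stays at $x_l$. For each $l$, state $\so$ has a further action of cost zero that leads to $x_l$ and is sampled without error.

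The sampled exit probability $r+\xi_t^l$ of $x_l$ equals $\mu/2$ with probability $2r/\mu$ and zero otherwise, independently over $l$ and $t$. Then~\eqref{eq:sampling} holds, and $\xi_t^l$ has variance $\sigma^2=r(\mu/2-r)\ge r\mu/4$. We have
\begin{equation}\label{eq:xl}
\hat C_t^l=\gamma r\hat U_t^\sa-(1-\gamma+\gamma r)\hat U_t^{x_l}+M_t^l,\qquad M_t^l=\gamma\sum_{s<t}\xi_s^l(\hat d_s^\sa-\hat d_s^{x_l}).
\end{equation}
In the limit, $\hat C_\infty^l=0$ and $\hat U_\infty^\sa=\rho H$. The action from $\so$ to $x_l$ has limiting cost $\gamma\hat U_\infty^{x_l}$. Comparing with the noiseless case gives
\begin{equation}\label{eq:DM}
D_\infty\ge\frac{\gamma\norm{M_\infty}}{1-\gamma+\gamma r}\ge\frac25H\norm{M_\infty}.
\end{equation}

Set $N\coloneqq\lceil T\rceil$ and
\[
\vartheta\coloneqq\min\bigl\{r,\ \sigma\sqrt{(p+\log k)/N}\bigr\},\qquad L_l\coloneqq\prod_{t<N}\bigl(1+\vartheta\xi_t^l/\sigma^2\bigr).
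\]
The factors are nonnegative, because $\xi_t^l\ge-r$ and $\vartheta\le\mu/4$. So $L_l$ is a probability density. Under it, $\xi_t^l$ has conditional mean $\vartheta$ given $\FF_t$, for $t<N$. Hence
\[
\E[L_lM_N^l]=\gamma\vartheta\,\E\bigl[L_l(\hat U_N^\sa-\hat U_N^{x_l})\bigr].
\]
By~\eqref{eq:forced}, $\hat U_N^\sa\ge\rho H/2$. By~\eqref{eq:xl} and $\hat C_N^l\ge0$, we have $\hat U_N^{x_l}\le\rho H/4+H|M_N^l|$. Thus $y\coloneqq\E[L_l|M_N^l|]$ satisfies $y\ge\gamma\vartheta(\rho H/4-Hy)$. Since $\vartheta H\le1/4$ and $\gamma\ge1/2$, this gives $y\ge\vartheta\rho H/10$.

Let $L\coloneqq\frac1k\sum_lL_l$. The $L_l$ are independent with mean one, and
\[
\E L_l^2=(1+\vartheta^2/\sigma^2)^N\le ke^p .
\]
So $\E L^2\le1+e^p\le3^p$. Interpolation between $L^1$ and $L^2$ gives $\Lp L{p'}\le(\E L^2)^{1/p}\le3$, where $p'=p/(p-1)$. By H\"older's inequality, and then Jensen's inequality for the bounded martingale $M$,
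\[
\frac{\vartheta\rho H}{10}\le\E\bigl[L\norm{M_N}\bigr]\le3\bigl(\E\norm{M_N}^p\bigr)^{1/p}\le3\bigl(\E\norm{M_\infty}^p\bigr)^{1/p}.
\]
With~\eqref{eq:DM}, this yields $\Lp{D_\infty}p\ge\vartheta\rho H^2/75$. Finally, $N\le2T$, $p+\log k\ge q/2$ and $\sigma\ge\frac14\min\{\mu,\sqrt{\mu/H}\}$ imply $\vartheta H^2\ge\Phi/8$.
\end{proof}

\noindent Define the minimax deviation as
\[
\mathcal D_p\coloneqq\sup\ \inf_{h\in\HH_\alpha}\ \sup\ \Lp Dp/\rho .
\]
The outer supremum is over action spaces with at most $m$ actions. The inner one is over models $F$, rewards $R_0\le0$ with $\norm{\hmax(R_0)}=\rho$, and sampling schemes satisfying~\eqref{eq:sampling}.

\begin{corollary}[\textbf{Minimax deviation}]\label{cor:minimax}
Let $\gamma\ge1/2$, $m\ge4$ and $p\ge2$, and let $\asymp$ denote equality up to absolute constants.
\begin{enumerate}[(a)]
\item If $\mu H\le1$, then $\mathcal D_p\asymp\mu H^2\min\{1,\sqrt{q/T}\}$ for all $\alpha\in[\gamma,1)$. The damped feedback attains this order.
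\item If $\mu H\ge1$ and $T\ge A_0\mu^2H^6q\log T$, then $\mathcal D_p\asymp\sqrt{\mu H^3q/T}$. The logarithmic feedback with $K=H$ attains this order.
\item If $\mu H\ge1$ and $T\ge4A_0\mu^2H^4q\log T$, then the logarithmic feedback with $K=2$ is optimal within a factor $O(\sqrt{\log H})$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), $\Phi=\mu H^2\min\{1,\sqrt{q/T}\}$. In cases (b) and (c), $\Phi=\sqrt{\mu H^3q/T}$. The lower bounds are thus Theorem~\ref{th:lower}. Integrating~\eqref{eq:new} gives $\Lp Dp=O(\rho\mu H^2\sqrt{q/T})$, which together with the pathwise bound of Theorem~\ref{th:damped} proves (a). Parts (b) and (c) follow from Theorem~\ref{th:log}, with $\Lambda=2$ and $\Lambda=1+\log H/\log2$ respectively.
\end{proof}

\begin{remark}
The lower bound grows like $\sqrt{\log m}$ when $T$ is large, so the prefactor $2m$ in~\eqref{eq:new} cannot be replaced by a constant. Also, $\hmax\in\HH_\gamma\subseteq\HH_\alpha$ for every $\alpha$. Theorem~\ref{th:lower} with $T=H$ shows that this law can have $\Lp{D_\infty}p\ge\mu\rho H^{3/2}\sqrt q/600$ when $\mu H\le1$ and $q\le H$. This is the scale of the Gaussian part of~\eqref{eq:alphafree}.
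\end{remark}

\begin{remark}
If $\mu H>1$ and $T$ is below the level in Corollary~\ref{cor:minimax}(c), our results give only $\Phi/600\le\mathcal D_p=O(\min\{H,\mu H^2\sqrt{q/T}\})$. These bounds differ by a factor $O(\sqrt{\mu H})$, and we do not determine the true order there.
\end{remark}

\subsection{Numerical Example}
We evaluate the bounds, without simulation, on the two-state example of~\cite{bgn}, where $\gamma=0.8$, $m=10$, $\rho=2.8$ and $\mu=0.4$. The table lists the threshold below which~\eqref{eq:old} gives no information. It also lists the level that, by~\eqref{eq:new}, the deviation of the damped feedback exceeds with probability at most $0.05$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\alpha$ & $0.99$ & $0.999$ & $0.9999$\\
\hline
$\varepsilon_{\min}$ & $5040$ & $50400$ & $504000$\\
$\rho\sqrt{\log(400)/c_*}$, rounded up & $5.50$ & $1.74$ & $0.55$\\
\hline
\end{tabular}
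\end{center}

\end{document}
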